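\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xp}{\widetilde{X}}
\newcommand{\Zp}{\widetilde{Z}}
\newcommand{\zp}{\widetilde{z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{Fro}}}

\title{The minimal sample size for knockoffs in multitask regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to build knockoffs for a multitask regression with $p$ features, $r$ responses and unknown noise covariance. The method of Dai and Barber solves a system of equations for a knockoff design matrix and uses $n\geq 2p$ observations. We allow any rule, nonlinear or randomized, that produces an exchangeable copy of the feature-response inner products. When $r\geq n-p+2$, we prove that every such rule solves the knockoff equations, so that for almost every design no statistic can select more than about $n-p$ features. When $r\leq n-p$, a nonlinear rule supplies an exact knockoff for every feature. The minimal sample size is exactly $p+r$ if $r\leq p/2$, and is always within $\sqrt{2p}$ of $p+\min\{r,p\}$. For noise following a graphical model, an analogous threshold is given by a graph parameter from combinatorial rigidity. Finally, the usual remedy for $n<2p$, appending simulated observations, can have false discovery rate tending to one when $r\gg\sqrt{n-p}$.
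\end{abstract}

\section{Introduction}
When several responses are measured on the same individuals, we often want to find the features that affect any of them without having to model the correlation between the responses. The multitask knockoff filter of Dai and Barber \cite{DB} does this with false discovery rate (FDR) control for every noise covariance. Its construction uses $n\geq 2p$ observations. For $p\leq n<2p$, that paper refers to a device of Barber and Cand\`es \cite{BC}, who estimate the noise level and simulate the missing observations. With $r$ responses, however, the noise level is an $r\times r$ matrix, and only $d=n-p$ residuals are available to estimate it. Can any device deliver valid multitask knockoffs in this range?

In this work we show that the answer changes abruptly at $r=d$. For almost every design, the largest number of features that can be given a knockoff different from the original is as follows.
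\begin{center}
\begin{tabular}{lll}
\hline
Responses & Features with a nontrivial knockoff & \\
\hline
$r\leq d$ & all $p$ & Theorem~\ref{thm:exist}\\
$r=d+1$ & at most $2d+1$ & Theorem~\ref{thm:boundary}\\
$r\geq d+2$ & at most $d+1+\sqrt{2d}$ & Corollary~\ref{cor:cap}\\
\hline
\end{tabular}
\end{center}
No other feature can be selected, however strong its effect. For example, with $p=1000$ and $n=1100$, all $1000$ features are eligible if there are $100$ responses, and at most $114$ are eligible if there are $102$. The reason is a converse to the multitask theorem of \cite{DB}: once $r\geq d+2$, the knockoff equations are \emph{necessary} for exchangeability, even for a method that never sets out to build a knockoff design matrix (Theorem~\ref{thm:rigid}).

\section{Background}
We first fix the model and review the constructions that are known.

\subsection{Multitask regression}
We observe
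\[Y=XB+E,\]
where $X\in\R^{n\times p}$ is fixed and has rank $p$, $B\in\R^{p\times r}$ is unknown, and the rows of $E$ are i.i.d.\ $\normal(0,\Omega)$ for an unknown $\Omega\succ0$. The features are partitioned into groups $G_1,\dots,G_m$ of size at most $g$, and a group is null if its rows of $B$ vanish. Unless groups are mentioned, each feature is its own group. We write
\[\Sigma=X^\top X,\quad K=\Sigma^{-1},\quad Z=X^\top Y,\quad T=Y^\top Y,\quad \widehat B=KZ.\]
The residual sum of squares is
\[H=T-Z^\top KZ=R^\top R,\]
where $R\in\R^{d\times r}$ has i.i.d.\ $\normal(0,\Omega)$ rows and is independent of $Z$. The $j$th rows of $Z$ and $\widehat B$, written as column vectors, are $z_j$ and $b_j$.

Let $\PP_0$ denote the model with $B=0$ and $\Omega=I_r$. The likelihood ratio of $(B,\Omega)$ against $\PP_0$ is proportional to
\begin{equation}\label{eqn:lr}
\exp\left\{\tr(\Omega^{-1}B^\top Z)-\tfrac12\tr\big((\Omega^{-1}-I_r)T\big)\right\}.
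\end{equation}
It is positive, so ``almost surely'' means the same thing for all parameter values.

We call the design \emph{generic} if the entries $\Sigma_{ij}$, $i\leq j$, are algebraically independent over $\Q$. The same then holds for $K$. Lebesgue-almost every $X$ is generic.

\subsection{The group and multitask knockoff filters}
The knockoff matrices of \cite{BC,DB} are solutions $\Xp\in\R^{n\times p}$ of the \emph{knockoff equations}
\begin{equation}\label{eqn:ko}
\Xp^\top\Xp=\Sigma,\qquad \Xp^\top X=\Sigma-S,\qquad S_{G_i,G_j}=0\ \text{ for } i\neq j.
\end{equation}
These imply $S+S^\top=(X-\Xp)^\top(X-\Xp)\succeq0$. For $g=1$ they are exactly the conditions of \cite{BC}. For larger groups, \cite{DB} also takes $S$ to be symmetric.

From $Z$ and $\Zp=\Xp^\top Y$ one computes a statistic $W\in\R^m$, for instance by the multitask lasso. It must be \emph{antisymmetric}: exchanging the rows $G_i$ of $Z$ and $\Zp$ changes the sign of $W_i$ and nothing else. The knockoff+ filter at level $q\in(0,1)$ selects $\{i:W_i\geq t\}$, where $t$ is the smallest nonzero value among the $|W_i|$ with
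\[1+\#\{i:W_i\leq-t\}\leq q\cdot\#\{i:W_i\geq t\},\]
and selects nothing if there is no such value. Its FDR is at most $q$ whenever the law of $W$ is invariant under sign changes of the null coordinates \cite{BC,CFJL}. Dai and Barber show that this holds for every $\Omega$.

\subsection{Knockoffs with fewer than $2p$ observations}
For a single response, Barber and Cand\`es \cite[Section 2.1.2]{BC} append $2p-n$ zero rows to $X$ and simulated noise to the response. This is exact if the variance is known and approximate otherwise. Li and Fithian \cite{LF} observe that the number of residuals needed for an exact construction is the rank of the noise that it adds to the least-squares estimate. They also bound the power of all methods that satisfy \eqref{eqn:ko}. Batched and one-at-a-time knockoffs \cite{EK,GRA} impose only some of the equations, and give up joint exchangeability.

None of these results rules out an exact construction of a different kind. Nor do lower bounds for generating new Gaussian samples \cite{AGHSV}, since a knockoff need not come from new observations. In the model-X setting, general nonlinear samplers exist \cite{CFJL,BCJW}, and Huang and Janson \cite{HJ} handle unknown parameters by conditioning on a sufficient statistic. Their construction for unrestricted Gaussian features again uses $n>2p$. We borrow their conditioning idea and apply it to the noise. We know of no earlier lower bound on the sample size for fixed-design knockoffs that does not presuppose \eqref{eqn:ko}.

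\section{Knockoffs for many responses}\label{sec:many}

\subsection{General knockoff copies}
We keep only the property of $\Xp^\top Y$ on which FDR control rests, namely the pairwise exchangeability of \cite[Lemma 3]{BC}.

A \emph{copy} is a random matrix $\Zp\in\R^{p\times r}$ generated from $X$, $Y$ and external randomness, by any measurable rule that does not involve $(B,\Omega)$. For a set $A$ of groups, let $Z^A$ agree with $\Zp$ on the rows of those groups and with $Z$ on the other rows.

\begin{definition}
A copy is \emph{valid} if $(Z^A,Z^{A^c})=_d(Z,\Zp)$ for every $(B,\Omega)$ and every set $A$ of null groups.
\end{definition}

\begin{definition}
A group is \emph{moved} if $Z$ and $\Zp$ differ on its rows. We write $J$ for the random set of moved groups.
\end{definition}

Antisymmetry forces $W_i=0$ for $i\notin J$, so every knockoff filter selects a subset of $J$. The next lemma is the classical completeness argument for similar tests.

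\begin{lemma}\label{lem:complete}
A copy is valid if and only if, under $\PP_0$,
\begin{equation}\label{eqn:swapT}
(Z^A,Z^{A^c},T)=_d(Z,\Zp,T)\quad\text{for every }A.
\end{equation}
In that case the identity in \eqref{eqn:swapT} holds for every $(B,\Omega)$ and every null set $A$.
\end{lemma}
\begin{proof}
Suppose the copy is valid. For bounded measurable $\phi$, put $\psi=\phi(Z^A,Z^{A^c})-\phi(Z,\Zp)$. Validity at $B=0$ and \eqref{eqn:lr} give
\[\EE_0\left[\psi\, e^{-\tr((\Omega^{-1}-I_r)T)/2}\right]=0\quad\text{for all }\Omega\succ0.\]
Thus the signed measure $\EE_0[\psi\mathbf 1\{T\in\cdot\}]$ on symmetric matrices has a Laplace transform that vanishes near the origin. The measure is therefore zero, which is \eqref{eqn:swapT}. Conversely, \eqref{eqn:lr} depends only on $T$ and the non-null rows of $Z$. These are unchanged by a null swap, so the invariance passes from $\PP_0$ to $(B,\Omega)$.
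\end{proof}

In particular, a valid copy gives FDR control with every antisymmetric statistic $W=w(Z,\Zp,T)$.

\subsection{Theoretical results}
Our first result holds for every design.

\begin{theorem}\label{thm:rigid}
Suppose $r\geq d+2g$. For any valid copy, there is almost surely a unique matrix $\Xp\in\R^{n\times p}$ that satisfies the knockoff equations \eqref{eqn:ko} and $\Zp=\Xp^\top Y$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:complete}, $(Z^A,T)=_d(Z,T)$ under $\PP_0$. Hence, almost surely, for every $A$ the matrix
\[M_A=\begin{pmatrix}\Sigma&Z^A\\ (Z^A)^\top&T\end{pmatrix}\]
is positive semidefinite with rank at most $n$, because this is true of $M_\emptyset=[X\ Y]^\top[X\ Y]$. Let $X_{-A}$ be $X$ with the groups in $A$ deleted. If $|A|\leq2$ then $X_{-A}$ has rank at least $p-2g\geq n-r$, so almost surely the columns of $[X_{-A}\ Y]$ span $\R^n$. Fix an outcome with these properties.

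Let $|A|\leq2$, and factor $M_A$ as the Gram matrix of $[X^A\ Y^A]\in\R^{n\times(p+r)}$. The matrices $[X^A_{-A}\ Y^A]$ and $[X_{-A}\ Y]$ have the same Gram matrix, so they differ by an orthogonal map of $\R^n$. After applying this map we may assume that
\[X^A_{-A}=X_{-A},\qquad Y^A=Y.\]

Define $\Xp_{G_i}=X^{\{i\}}_{G_i}$. Reading off the entries of $M_{\{i\}}$, we find
\begin{equation}\label{eqn:single}
\Xp_{G_i}^\top Y=\Zp_{G_i},\qquad \Xp_{G_i}^\top\Xp_{G_i}=\Sigma_{G_i,G_i},\qquad \Xp_{G_i}^\top X_{G_j}=\Sigma_{G_i,G_j}\ \ (j\neq i).
\end{equation}
It remains to compare the knockoffs of two different groups. Take $A=\{i,j\}$. By \eqref{eqn:single}, the columns of $X^A_{G_i}$ and of $\Xp_{G_i}$ have the same inner products with the columns of $[X_{-A}\ Y]$. Those columns span $\R^n$, so $X^A_{G_i}=\Xp_{G_i}$. Likewise $X^A_{G_j}=\Xp_{G_j}$. The corresponding block of $M_A$ now gives $\Xp_{G_i}^\top\Xp_{G_j}=\Sigma_{G_i,G_j}$, which completes \eqref{eqn:ko}. Uniqueness holds because \eqref{eqn:single} prescribes the inner products of $\Xp_{G_i}$ with a spanning set.
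\end{proof}

The matrix $\Xp$ may be random and may depend on $Y$. What matters is that its columns lie in $\R^n$, where there is room for only a limited number of knockoffs. Define
\[\ell_g(d)=\max\left\{\rho\geq d:\binom{\rho-d+1}{2}\leq g\rho\right\}.\]
Solving the quadratic inequality gives $d+2g-1\leq\ell_g(d)\leq d+2g-1+\sqrt{2gd}$.

\begin{corollary}\label{cor:cap}
If the design is generic and $r\geq d+2g$, every valid copy has $|J|\leq\ell_g(d)$ almost surely. No knockoff filter based on a valid copy can make more than $\ell_g(d)$ discoveries, whatever the value of $B$.
\end{corollary}

This follows from Theorem~\ref{thm:rigid} and the next lemma. For $g=1$ the lemma is Ledermann's parameter count from factor analysis \cite{Led,Sha}.

\begin{lemma}\label{lem:count}
Let $X,\Xp\in\R^{n\times p}$ satisfy \eqref{eqn:ko} for some partition into groups of size at most $g$, with $X$ generic. Then $\Xp_{G_i}\neq X_{G_i}$ for at most $\ell_g(d)$ groups.
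\end{lemma}
\begin{proof}
Suppose there are $\rho>d$ such groups. For each, take a unit vector $u_i$ in the column space of $X_{G_i}-\Xp_{G_i}$. By \eqref{eqn:ko}, $u_i$ is orthogonal to the columns of $X_{G_j}$ and $\Xp_{G_j}$ for $j\neq i$. So the $u_i$ are orthonormal, and $X^\top u_i$ is supported on $G_i$. Write
\[\Sigma=\sum_i(X^\top u_i)(X^\top u_i)^\top+M,\qquad M=X^\top\Big(I_n-\sum_iu_iu_i^\top\Big)X.\]
The rank of $M$ is at most $n-\rho$, so its corank $c$ is at least $\rho-d$. It has a nonsingular principal submatrix of order $p-c$, whose Schur complement vanishes. The complementary $c\times c$ block is therefore a rational function of the other entries of $M$. Hence the entries of $\Sigma$ lie in a field generated over $\Q$ by at most $g\rho+\binom{p+1}2-\binom{c+1}2$ numbers. Genericity forces $\binom{\rho-d+1}2\leq\binom{c+1}2\leq g\rho$.
\end{proof}

For $g=1$ and $d\leq p$, the corollary is sharp up to the term $1+\sqrt{2d}$, since the construction of \cite{BC} with $S$ supported on $d$ features uses only $d$ residuals.

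Theorem~\ref{thm:rigid} can also be applied to specific designs. Let $\Sigma_{ij}=\gamma^{|i-j|}$ with $0<|\gamma|<1$, so that $K$ is tridiagonal with nonzero entries next to the diagonal. If $r\geq d+2$ and every feature is moved, then $S$ is invertible, and
\[n\geq\rank[X\ \Xp]=p+\rank(2\Sigma-S)=p+\rank(2S^{-1}-K)\geq2p-1.\]

\subsection{The boundary case}
From now on $g=1$. The condition $r\geq d+2$ in Theorem~\ref{thm:rigid} cannot be weakened.

\begin{example}
Let $p=2$, $\Sigma=I_2$, $n\geq3$ and $r=d+1=n-1$. Let $P$ delete the last coordinate of a vector in $\R^n$. Under $\PP_0$, the matrix $ZT^{-1/2}$ is independent of $T$, and its rows are distributed as $(Px_1,Px_2)$ for a uniformly random orthonormal pair $(x_1,x_2)$.

Draw independent uniform unit vectors $x_1,x_1'$, and let $x_1''$ be $x_1'$ with its last coordinate negated. Draw a uniform unit vector $x_2$ orthogonal to $x_1,x_1'$, and a uniform unit vector $x_2'$ orthogonal to $x_1,x_1''$. Since $Px_1''=Px_1'$, each of the four ways to choose one of $Px_1,Px_1'$ and one of $Px_2,Px_2'$ has the law of the rows of $ZT^{-1/2}$. Ordering each pair by a fair coin gives a swap-invariant law for $(ZT^{-1/2},\Zp T^{-1/2})$. Its conditional law given the first matrix defines a copy, which is valid by Lemma~\ref{lem:complete}.

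Consider the product of the four numbers $u^\top T^{-1}v$ with $u\in\{z_1,\zp_1\}$ and $v\in\{z_2,\zp_2\}$. For this copy it equals $-(x_{1n}x'_{1n}x_{2n}x'_{2n})^2<0$. If instead $\Zp=\Xp^\top Y$ with \eqref{eqn:ko}, and $\nu$ is a unit normal to the column space of $Y$, the product equals $\prod_{j=1}^2(\nu^\top X_j)^2(\nu^\top\Xp_j)^2\geq0$. So this valid copy comes from no knockoff matrix.
\end{example}

Such copies still cannot move many features. Put $\delta_j=z_j-\zp_j$ and $H^A=T-(Z^A)^\top KZ^A$. Expanding gives
\begin{equation}\label{eqn:HA}
H^A=H+\sum_{j\in A}(b_j\delta_j^\top+\delta_jb_j^\top)-\sum_{i,j\in A}K_{ij}\delta_i\delta_j^\top.
\end{equation}

\begin{theorem}\label{thm:boundary}
If the design is generic and $r=d+1$, every valid copy has $|J|\leq2d+1$ almost surely.
\end{theorem}
\begin{proof}
Almost surely $H\succeq0$ has a one-dimensional kernel, and no row of $\widehat B$ is orthogonal to this kernel. By Lemma~\ref{lem:complete}, the same holds for $H^A$ and the rows $b_j^A$ of $KZ^A$, for every $A$. Let $v^A$ span the kernel of $H^A$. Note that $\adj(H^A)$ is a positive multiple of $v^A(v^A)^\top$.

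We first claim that $\delta_j^\top v^A\neq0$ whenever $j\in A\cap J$. We have
\[H^{A\setminus\{j\}}=H^A-b_j^A\delta_j^\top-\delta_j(b_j^A)^\top-K_{jj}\delta_j\delta_j^\top.\]
If $\delta_j^\top v^A=0$, then $(v^A)^\top H^{A\setminus\{j\}}v^A=0$. Positive semidefiniteness gives $0=H^{A\setminus\{j\}}v^A=-\delta_j\,(b_j^A)^\top v^A$. This forces $\delta_j=0$, contrary to $j\in J$.

Now let $\F$ be the field generated over $\Q$ by the entries of $\widehat B$ and $R$ and the diagonal entries of $K$. Since $(\widehat B,R)$ has a density, its entries are almost surely algebraically independent over the countable field $\Q(K)$. By genericity, the numbers $K_{ij}$, $i<j$, are then algebraically independent over $\F$.

For $j\in J$, the equation $\det H^{\{j\}}=0$ says that $\delta_j$ is a zero of a polynomial over $\F$. This polynomial is nonzero, since its linear term is $\delta\mapsto2b_j^\top\adj(H)\delta$. So the field $\F'=\F(\delta_j:j\in J)$ has transcendence degree at most $|J|(r-1)=|J|d$ over $\F$.

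For distinct $i,j\in J$, by \eqref{eqn:HA} the equation $\det H^{\{i,j\}}=0$ says that $K_{ij}$ is a root of a polynomial over $\F'$. Its derivative at this root is $-2\delta_i^\top\adj(H^{\{i,j\}})\delta_j$, which is nonzero by the claim. So all $\binom{|J|}2$ of these entries of $K$ are algebraic over $\F'$. It follows that $\binom{|J|}2\leq|J|d$, that is, $|J|\leq2d+1$.
\end{proof}

\section{Knockoffs for few responses}\label{sec:few}

\subsection{Knockoff construction}
The obstruction in Section~\ref{sec:many} comes from the singularity of $H$. When $r\leq d$, the matrix $H$ has a Wishart density. Under $\PP_0$, the conditional density of $Z$ given $T$ is then
\[f_T(U)\propto\det(T-U^\top KU)^{\alpha}\,\mathbf 1\{T-U^\top KU\succ0\},\qquad\alpha=\frac{d-r-1}2.\]
By Lemma~\ref{lem:complete}, a valid copy amounts to a model-X knockoff for this known density, with the rows of $Z$ as the variables. We use a version of slice sampling \cite{Neal}:
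\begin{enumerate}
\item Draw $u$ uniformly from $(0,f_T(Z))$, and let $O=\{U:f_T(U)>u\}$.
\item Let $Q$ be the largest half-open dyadic cube in $\R^{p\times r}$ with $Z\in Q\subseteq O$.
\item Draw $\Zp$ uniformly from $Q$.
\end{enumerate}

\begin{theorem}\label{thm:exist}
For every design and every $r\leq d$, this copy is valid and has a conditional density given $Y$. In particular it moves all $p$ features almost surely.
\end{theorem}
\begin{proof}
The function $f_T$ is lower semicontinuous and integrable, so $O$ is open and has finite volume. The maximal dyadic cubes contained in $O$ therefore exist and partition $O$. Under $\PP_0$ and given $(T,u)$, the matrix $Z$ is uniform on $O$. So, given $(T,u,Q)$, the matrices $Z$ and $\Zp$ are independent and uniform on $Q$. Since $Q$ is a product of intervals, exchanging any of their rows preserves their joint law. This proves \eqref{eqn:swapT}. Step 3 gives the conditional density.
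\end{proof}

\begin{corollary}\label{cor:size}
Let the design be generic. For the existence of a valid copy that moves all $p$ features almost surely:
\begin{itemize}
\item if $r\leq p/2$, it is necessary and sufficient that $n\geq p+r$;
\item for any $r$, it is sufficient that $n\geq p+\min\{r,p\}$, and it is necessary that $n\geq p+\min\{r-1,\,p-\sqrt{2p}\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:exist} when $d\geq r$, and the construction of \cite{DB} when $d\geq p$. If $d<r\leq p/2$, then Corollary~\ref{cor:cap}, the inequality $\ell_1(d)\leq2d+1$ and Theorem~\ref{thm:boundary} give $|J|\leq2d+1<p$. If $d<r-1$, $d<p$ and $|J|=p$, then Corollary~\ref{cor:cap} gives $(p-d)(p-d+1)\leq2p$, so $d\geq p-\sqrt{2p}$.
\end{proof}

\subsection{Filter step}
A moved feature is eligible for selection, but it might be moved too little to be detected. We therefore give a second copy for which the filter provably finds strong signals.

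Assume $r\leq d-2$, so that $\alpha>0$. Scale the columns of $X$ so that $K_{jj}=1$, and set
\[\kappa=\lambda_{\max}(K),\qquad\eta=\frac1{2\max\{\kappa,r\}},\qquad\tau=\frac{e^{3p/\alpha}\log(2p)}{\eta p}.\]
Let $L(Z)=\{j:b_j^\top H^{-1}b_j\geq\tau\}$ be the set of features with a large Hotelling statistic. With $T$ held fixed, define $b_j(U)$, $H(U)$ and $L(U)$ in the same way for any $U$ with $f_T(U)>0$.

\begin{theorem}\label{thm:power}
For every design and every $r\leq d-2$, there are a valid copy and an antisymmetric statistic with the following property. Whenever $|L(Z)|\geq1/q$, knockoff+ selects exactly $L(Z)$ with conditional probability at least $p/(p+1)$ given $Y$.
\end{theorem}
\begin{proof}
Let $P_A$ be the coordinate projection onto $A\subseteq\{1,\dots,p\}$, and define $\Phi_AU=U-\eta P_AKU$. This map subtracts $\eta b_j(U)$ from row $j$ of $U$ for each $j\in A$. Write $a=|A|$. The eigenvalues of $\eta K_{A,A}$ lie in $[0,1/2]$, where $1-x\geq4^{-x}$. So the Jacobian of $\Phi_A$ on $\R^{p\times r}$ is
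\[D_A=\det(I-\eta K_{A,A})^r\geq4^{-\eta ra}\geq2^{-a}.\]
Since $\eta\kappa\leq1$, expanding as in \eqref{eqn:HA} gives
\begin{equation}\label{eqn:uphill}
H(\Phi_AU)\succeq H(U)+\eta\sum_{j\in A}b_j(U)b_j(U)^\top.
\end{equation}
In particular, $\Phi_A$ maps the set $\{f_T>0\}$ into itself.

Given $(Z,T)$, put $U_A=\Phi_A^{-1}Z$. If $f_T(U_A)>0$ and $A\subseteq L(U_A)$, let
\[\omega_A=\frac{f_T(U_A)}{D_A\,f_T(Z)},\]
and otherwise let $\omega_A=0$. Thus $\omega_\emptyset=1$. By \eqref{eqn:uphill} and the inequality $\det(I+M)\geq1+\tr M$ for $M\succeq0$, we have $\omega_A\leq2^a(1+\eta a\tau)^{-\alpha}$.

We next bound the total weight. For $1\leq a\leq p$ let $y=\frac ap\log\frac{2ep}a+\frac{2\log p}p$. Then $y\leq3$ and $y\leq\frac{3a}p\log(2p)$. By convexity,
\[e^{py/\alpha}-1\leq\frac y3\,e^{3p/\alpha}\leq\eta a\tau.\]
Hence $(1+\eta a\tau)^\alpha\geq e^{py}\geq p^2\,2^a\binom pa$, and so $\sum_{A\neq\emptyset}\omega_A\leq1/p$.

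We may therefore choose each set $A$ with probability $\frac p{p+1}\omega_A$ and output $\Zp=\Phi_{L(U_A)\setminus A}U_A$. With the remaining probability we output $\Zp=Z$, an outcome that no swap alters. Let $\phi$ be bounded and measurable. By the change of variables $Z=\Phi_AU$, the outcomes in which a set $A$ is chosen contribute
\[\frac p{p+1}\int f_T(U)\sum_{A\subseteq L(U)}\phi\big(\Phi_AU,\ \Phi_{L(U)\setminus A}U\big)\,dU\]
to $\EE_0[\phi(Z,\Zp)\mid T]$. Swapping a row $j\in L(U)$ replaces $A$ by $A\triangle\{j\}$ in this sum, and swapping any other row does nothing. So \eqref{eqn:swapT} holds and the copy is valid.

Finally, let $W_j$ be the inner product of $z_j-\zp_j$ with the $j$th row of
\[K(2I_p-\eta P_JK)^{-1}(Z+\Zp).\]
This matrix is unchanged by swaps, so $W$ is antisymmetric. The set $A=\emptyset$ is chosen with probability $p/(p+1)$. In that case $J=L(Z)$, the matrix equals $\widehat B$, and $W_j=\eta\|b_j\|^2\mathbf 1\{j\in L(Z)\}$. The filter then selects $L(Z)$ provided that $|L(Z)|\geq1/q$.
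\end{proof}

To interpret this, recall that $b_j^\top\Omega^{-1}b_j/(b_j^\top H^{-1}b_j)\sim\chi^2_{d-r+1}$. Suppose that $d\leq p$ and $d-r-1\geq cp$ for a constant $c>0$. Suppose also that $B$ has at least $1/q$ nonzero rows $B_j$, each with
\[\|\Omega^{-1/2}B_j\|^2\geq C\max\{\kappa,r\}\log p,\]
where $C$ is large enough in terms of $c$. With probability tending to one as $p\to\infty$, all the chi-squared variables are at most $2p$, and $\|\Omega^{-1/2}b_j\|\geq\|\Omega^{-1/2}B_j\|-2\sqrt{\log p}$ for every $j$. The filter therefore finds every signal with probability tending to one, even if all $p$ features are signals.

\section{Knockoffs for graphical noise}
Knowledge about $\Omega$ can lower the threshold. Let $\Gamma$ be a known graph on the $r$ responses, and suppose that $(\Omega^{-1})_{kl}=0$ whenever $k\neq l$ are not adjacent. In this section, validity is required only for such $\Omega$.

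Let $\pi(M)$ list the entries of $M$ on the diagonal and on the edges of $\Gamma$. Following Gross and Sullivant \cite{GS}, $\rank(\Gamma)$ is the least $d$ for which the coordinates of $\pi(R^\top R)$, $R\in\R^{d\times r}$, are algebraically independent polynomials. This number bounds the sample size needed for the maximum likelihood estimate to exist \cite{Uhl}. It is also the least $d$ for which the edges of $\Gamma$ are independent in the generic rigidity matroid of dimension $d-1$ \cite{GS}. It equals $r$ for the complete graph, and it is at most $2$ for forests, $3$ for rectangular grids and $4$ for planar graphs \cite{GS}.

Call a copy \emph{nondegenerate} if, almost surely, any $r$ of the differences $\delta_1,\dots,\delta_p$ are linearly independent. The copy of \cite{DB} with $S\succ0$ is nondegenerate, because its differences are independent Gaussian vectors with full-rank covariance.

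\begin{theorem}\label{thm:graph}
\emph{(a)} If $d\geq\rank(\Gamma)$, every design has a valid nondegenerate copy.

\emph{(b)} If $d<\rank(\Gamma)$ and the design is generic, then for any valid copy there is almost surely a hyperplane of $\R^r$ containing all but at most $2r^3+r$ of the $\delta_j$.

Thus a generic design with $p\geq2r^3+2r$ has a valid nondegenerate copy if and only if $n\geq p+\rank(\Gamma)$.
\end{theorem}
\begin{proof}
The likelihood ratio \eqref{eqn:lr} now involves $T$ only through $\pi(T)$, whose natural parameter ranges over an open set. So Lemma~\ref{lem:complete} holds, with the same proof, with $\pi(T)$ in place of $T$.

(a) By the Jacobian criterion for algebraic independence, $R\mapsto\pi(R^\top R)$ is a submersion outside a closed null set. Take a countable partition of unity with compact supports in charts where this map is a coordinate projection. Pushing each piece forward shows that, under $\PP_0$, $\pi(H)$ has a density $h$ that is a countable sum of nonnegative continuous functions. The conditional density of $Z$ given $\pi(T)$ is proportional to
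\[e^{-\tr(U^\top KU)/2}\,h\big(\pi(T)-\pi(U^\top KU)\big),\]
which is lower semicontinuous. The construction and proof of Theorem~\ref{thm:exist} apply to this density. The resulting copy has a conditional density given $Y$, so it is nondegenerate.

(b) Among nonzero polynomials with rational coefficients that vanish at every $\pi(R^\top R)$, choose $F$ of least degree. Some partial derivative of $F$ is a nonzero polynomial of lower degree, so $\nabla F(\pi(H))\neq0$ almost surely. By the lemma, $\pi(H^A)=_d\pi(H)$ under $\PP_0$. Hence, almost surely and for every $A$, the function $F\circ\pi$ vanishes at $H^A$, and its differential there is $M\mapsto\tr(\Psi^AM)$ for a symmetric matrix $\Psi^A\neq0$.

Let $A_1,\dots,A_N$ be a maximal family of disjoint sets such that each $(\delta_j)_{j\in A_s}$ is a basis of $\R^r$. The remaining $\delta_j$ lie in a hyperplane, so it suffices to prove $N\leq2r^2+1$. Let $\F$ be generated over $\Q$ by the entries of $\widehat B$, $R$ and the blocks $K_{A_s,A_s}$. Let $\F'$ be obtained from $\F$ by adjoining the $Nr^2$ coordinates of the $\delta_j$ in these bases. As in Theorem~\ref{thm:boundary}, the $\binom N2r^2$ entries of the blocks $K_{A_s,A_t}$, $s<t$, are almost surely algebraically independent over $\F$.

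Fix $s<t$ and put $A=A_s\cup A_t$. By \eqref{eqn:HA}, the equation $F(\pi(H^A))=0$ is a polynomial relation over $\F'$ among the entries of $K_{A_s,A_t}$. Its partial derivatives are $-2\delta_i^\top\Psi^A\delta_j$ for $i\in A_s$, $j\in A_t$. These do not all vanish, because both families are bases. So each block has transcendence degree at most $r^2-1$ over $\F'$, and
\[\binom N2r^2\leq Nr^2+\binom N2(r^2-1).\]
This gives $N\leq2r^2+1$.
\end{proof}

\section{The FDR of inexact knockoffs}
We return to unrestricted $\Omega$ and ask whether a copy that is not valid can nevertheless control the FDR for every statistic. Throughout this section, $k=\lceil1/q\rceil$.

\subsection{Simulated observations}
The multitask version of the device in \cite{BC} appends $2p-n$ zero rows to $X$ and as many independent $\normal(0,\widehat\Omega)$ rows to $Y$, where $\widehat\Omega=R^\top R/d$. It can fail even when $r=o(d)$, so that $\widehat\Omega$ is consistent in operator norm. Take $X=\binom{I_p}{0}$, and use the knockoff matrix $\binom{0}{I_p}$ for the augmented design.

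\begin{proposition}\label{prop:plugin}
Fix $q$, and suppose that $r\leq d\leq p/2$ and $r^2/d\to\infty$. There is an antisymmetric function of $(Z,\Zp)$ for which knockoff+ with this copy has FDR tending to one under $\PP_0$.
\end{proposition}
\begin{proof}
Given $R$, the vectors $z_j\sim\normal(0,I_r)$ and $\zp_j\sim\normal(0,\widehat\Omega)$, $j>d$, are all independent. Let $N=p-k-d$, which is eventually at least $d/2$, and put
\[M=\frac1N\sum_{i=d+1}^{p-k}(z_iz_i^\top+\zp_i\zp_i^\top)-2I_r.\]
Set $W_j=\zp_j^\top M\zp_j-z_j^\top Mz_j$ for the last $k$ features and $W_j=0$ otherwise. This statistic is antisymmetric.

Write $D=\widehat\Omega-I_r$ and $\theta=r^2/d$. Then $\|\widehat\Omega\|=O_P(1)$ and $\EE\fro D^2=r(r+1)/d$. The sum of the squared off-diagonal entries of $D$ has mean $r(r-1)/d$. Its variance is $O(r^3/d^2)=o(\theta^2)$, since each term has variance $O(d^{-2})$ and terms with disjoint indices are independent. So $\fro D^2\geq\theta/2$ with probability tending to one.

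Given $R$, the matrix $M$ has mean $D$, the mean of $\fro{M-D}^2$ is $O_P(r^2/N)=O_P(\theta)$, and the variance of $\tr(MD)$ is $O_P(\theta/N)$. Hence $\fro M^2=O_P(\theta)$, and $\tr(MD)\geq\theta/4$ with probability tending to one. Given $(R,M)$, each of the last $k$ statistics has mean $\tr(MD)$ and variance at most $2(1+\|\widehat\Omega\|^2)\fro M^2=O_P(\theta)$. By Chebyshev's inequality, all $k$ are positive with probability tending to one. They are then selected, and all are false discoveries.
\end{proof}

\subsection{Arbitrary copies}
When $r\geq n$, no improvement of the simulation can remove the problem.

\begin{theorem}\label{thm:fdr}
Let the design be generic and $r\geq n$. There is an antisymmetric statistic, computed from $(Z,\Zp,T)$ and one fair coin, such that for every copy, valid or not, and every $\Omega$, knockoff+ at $B=0$ has
\[\mathrm{FDR}\geq\tfrac12\,\PP\big(|J|\geq2k^2\ell_{2k}(d)\big).\]
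\end{theorem}
\begin{proof}
Almost surely $Y$ has rank $n$. The range of $T$, with the inner product $u^\top T^+v$, is then an $n$-dimensional Euclidean space in which $z_1,\dots,z_p$ have Gram matrix $\Sigma$. Consider the matrices $V$ whose $j$th row $V_j$ is either $z_j$ or $\zp_j$. Call $V$ \emph{plausible} if its rows lie in this space and have Gram matrix $\Sigma$. The set $\V$ of plausible matrices contains $Z$ and is unchanged by swaps. (On inputs for which $\V$ is empty, set $W=0$.) Let $V^0$ be its lexicographically first element.

For $j\in J$, let $\V_j=\{V\in\V:V_j\neq V^0_j\}$. Put $\sigma_j=-1$ if $Z\in\V_j$ and $\sigma_j=1$ otherwise. For $j\notin J$ put $\sigma_j=0$. The vector $\sigma$ is antisymmetric. A \emph{chain} is a sequence of distinct features of $J$ with $\V_{j_1}\subseteq\V_{j_2}\subseteq\cdots$.

Suppose first that there is a chain of length $2k-1$, and take the lexicographically first one. Since $\sigma$ is nonincreasing along it, either its first $k$ signs are all $1$ or its last $k$ signs are all $-1$. According to the coin, set $W=\sigma$ on the first $k$ features or $W=-\sigma$ on the last $k$, with $W=0$ elsewhere. The filter makes a selection with probability at least $1/2$.

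If there is no such chain, set $W=\sigma$. We bound the size of $N=\{j:\sigma_j=-1\}$. Divide $N$ into classes of features with equal $\V_j$, and order the classes by inclusion of these sets. Each class is a chain, so it has at most $2k-2$ elements.

For an upward closed set $U\subseteq N$, let $V^U$ differ from $V^0$ exactly on $U$. We claim that $V^U$ is plausible. It suffices to find each pair of its rows, $i$ and $j$, together in some plausible matrix. If $i,j\notin U$, use $V^0$. If $i\in U$ and either $j\in U$ or $j\notin N$, use $Z$. If $i\in U$ and $j\in N\setminus U$, then $\V_i\not\subseteq\V_j$, and we use a matrix in $\V_i\setminus\V_j$.

Now let $C_1,\dots,C_\rho$ be pairwise incomparable classes, and let $U$ consist of the features strictly above at least one of them. Adding any of these classes to $U$ gives an upward closed set. By the claim, the rows of $V^U$ and of $V^{U\cup C_1\cup\dots\cup C_\rho}$ therefore satisfy \eqref{eqn:ko} in our $n$-dimensional space, with groups $C_1,\dots,C_\rho$ and singletons. Lemma~\ref{lem:count} gives $\rho\leq\ell$, where $\ell=\ell_{2k}(d)\geq k$. By Dilworth's theorem \cite{Dil}, $N$ is covered by $\ell$ chains, so $|N|\leq(2k-2)\ell$.

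If $|J|\geq2k^2\ell$, then $|J|\geq(k+1)|N|+k$. This gives $1+|N|\leq q(|J|-|N|)$, and the filter makes a selection. In both cases every selected feature is null, which proves the bound.
\end{proof}

\section{Discussion}
We have shown that, for generic designs, exact knockoffs for all features of a multitask regression require about one residual degree of freedom per response or one per feature, whichever is fewer. With at least $d+2$ responses, nonlinear and randomized constructions must solve the same equations as the original method. The experiments in \cite{DB} all have $n\geq2p$ and are unaffected.

The lower bounds concern copies of the whole matrix $X^\top Y$, which is the input to the multitask lasso. They do not exclude FDR control by other means. For instance, one may replace $Y$ by $d$ fixed linear combinations of its columns and apply Theorem~\ref{thm:exist}. In particular, when $d\geq1$, each response on its own has a valid copy that moves every feature, even in cases where these copies cannot be coupled into a valid joint one.

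Several questions remain. We do not know whether the bound $2d+1$ in Theorem~\ref{thm:boundary} is sharp, and Theorem~\ref{thm:power} does not cover $r\in\{d-1,d\}$. The copies in Section~\ref{sec:few} serve to locate the threshold, and we do not claim that they compete with standard tests for weak signals. Finding the most powerful exact copy when $p+r\leq n<2p$ is open.

\end{document}
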